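# Causal Inference and Mechanism Clustering under a Log-HSIC Penalty: An Entropy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of additive noise models can be estimated by giving every observation its own mechanism parameter and penalizing the logarithm of the HSIC between these parameters and the hypothetical cause. We ask how small HSIC can be made by the choice of mechanism labels, and what its optimized value measures. For two mechanisms and a cause with a density bounded above and below on an interval, the answer is $\exp(-(\sqrt{2H}+o(1))\sqrt{N\log N})$, where $H$ is the entropy that remains in an independent label once the observation is known. We prove this law for any number of mechanisms and derive the large-sample limit of the penalized likelihood. The penalty acts as a reward for ambiguous clusterings. Above a critical weight, comparing HSIC values selects such a bounded variable over a Gaussian-tailed one, whichever is the cause. For two mechanisms with Gaussian noise, squaring the logarithm makes the true label optimal in the limit.

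## 1 Introduction

Many approaches to causal inference fit a functional model in both directions and prefer the direction in which some fitted quantity looks independent of the input. In the additive noise model (ANM) [11], this quantity is the residual. Its dependence on the input is commonly measured by the Hilbert-Schmidt independence criterion (HSIC) [8], and the resulting score is consistent under suitable conditions [18].

Hu et al. [12] carried this idea over to the ANM Mixture Model (ANM-MM), $Y=f(X;\theta)+\epsilon$, where $\theta$ takes finitely many values and is independent of $X$. Their Gaussian Process Partially Observable Model (GPPOM) attaches a parameter $\theta_n$ to each observation and minimizes the negative log-likelihood plus $\lambda\log\mathrm{HSIC}$. The direction with the smaller HSIC is declared causal, and the $\theta_n$ define the clusters. Later work on causal mixtures uses likelihood scores instead [16, 17].

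Unlike a residual, the vector $(\theta_n)$ is selected from exponentially many candidates in order to make HSIC small. The logarithm then rewards every further digit of cancellation. In this paper we answer two questions: 1) *independence enforcement:* how small can HSIC be made by labeling a sample? 2) *estimation:* what does the penalized objective then optimize?

The first question is a form of random number partitioning. Sharp results are known for scalars [14], in fixed dimension [5], and for Gaussian vectors with independent coordinates in growing dimension [22]. Kallus [13] posed the kernel version in experimental design and obtained exponential rates for finite-dimensional function spaces. Kernel halving [7] achieves a discrepancy of order $1/N$ up to logarithms. We know of no earlier determination of the optimum for the Gaussian kernel, even without side information. Here about $\sqrt{N/\log N}$ features matter, and all of them are functions of a single scalar.

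Section 2 gives the entropy law and section 3 applies it to GPPOM. Section 4 contains examples and section 5 concludes. The main existence proof is in the supplementary.

## 2 HSIC of Mechanism Labels

### 2.1 Model definition

Let $(x_n,y_n)_{n\le N}$ be i.i.d. copies of $(X,Y)$ with $EY^2<\infty$. Fix $C\ge2$ distinct values $\theta_1,\dots,\theta_C$ and positive rational proportions $a_1,\dots,a_C$ with common denominator $b_0$. The size $N$ runs through the multiples of $b_0$.

**Definition 1 (Labeling).** A *labeling* is a vector $z\in\{1,\dots,C\}^N$ with exactly $a_cN$ entries equal to $c$. It assigns the parameter $\theta_{z_n}$ to observation $n$.

The objective of [12] is
$$\mathcal J(z)=-\mathcal L(z)+\lambda\log \mathrm{HSIC}(z),\qquad \mathrm{HSIC}(z)=N^{-2}\operatorname{tr}(\mathbf K_X\mathbf H\mathbf K_\theta\mathbf H)\le1. \tag{1}$$
Here $\mathbf H$ is the centering matrix. The matrices $\mathbf K_X,\mathbf K_\theta$ come from fixed RBF kernels, the first being $k(x,x')=e^{-\gamma(x-x')^2}$. The term $\mathcal L(z)$ is the log-density of $(y_n)$ under $\mathcal N(0,\mathbf K_X\circ\mathbf K_\theta+\beta^{-1}\mathbf I)$, maximized over $\beta$ in a fixed interval $[\beta_0,\beta_1]\subset(0,\infty)$.

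The implementation in [12] standardizes the data and runs a gradient method on real-valued $\theta_n$ and on the kernel widths. On that domain the infimum is always $-\infty$, since equal $\theta_n$ give zero HSIC. We therefore keep the finite parameter set and the proportions of the model itself. Our results concern exact minimizers over labelings, and make no claim about where a gradient method stops.

Put $S_c(z;f)=\sum_n(\mathbf 1[z_n=c]-a_c)f(x_n)$, so that $S_c(z;1)=0$ and $\sum_cS_c=0$. The Gram matrix of $\theta_1,\dots,\theta_C$ is positive definite. Hence, with $\|\cdot\|_k$ the RKHS norm,
$$\mathrm{HSIC}(z)\asymp N^{-2}\max_c\sup_{\|f\|_k\le1}S_c(z;f)^2. \tag{2}$$
We measure HSIC on the scale
$$\hat h(z)=\frac{(\log\mathrm{HSIC}(z))^2}{2N\log N}.$$

**Definition 2 (Soft label).** A *soft label* is a random variable $Z$ with law $(a_c)$, jointly distributed with $(X,Y)$. If $Z$ is independent of $X$, let
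$$\mathcal H(Z)=\min_\pi\frac{H(\pi(Z)\mid X,Y)}{|\pi|-1},$$
where $\pi$ ranges over partitions of $\{1,\dots,C\}$ into at least two classes and $H$ is entropy in nats. Otherwise let $\mathcal H(Z)=0$. Data-dependent labelings *follow* $Z$ if the empirical law of $(x_n,y_n,z_n)$ converges weakly, in probability, to the law of $(X,Y,Z)$.

Call a variable *hard-edged* if it is supported on a compact interval, on which its density lies between two positive constants. Except in section 4, $X$ is hard-edged. After an affine change, which only alters $\gamma$, the interval is $I=[-1,1]$. We write "w.h.p." for "with probability tending to one", and $K$ for positive constants that may change from line to line.

### 2.2 The entropy law

For $h>0$ let $M=\lfloor\sqrt{8hN/\log N}\rfloor$. Then
$$M\log M\sim\sqrt{2hN\log N},\qquad \prod_{j=1}^M M^{(M-j)/2}=e^{hN+o(N)},\qquad M^2=o(N). \tag{3}$$
We first translate HSIC into moments. Let $T_j$ be the Chebyshev polynomials.

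**Lemma 1.** (i) If $|S_c(z;T_j)|\le M^{-(M-j)/2}$ for all $c<C$ and $j\le M$, then $\hat h(z)\ge h-o(1)$.

(ii) If $\hat h(z)\ge h$, then $|S_c(z;x^j)|\le e^{O(M)}M^{-(M-j)/2}$ for all $c$ and $j\le M$.

*Proof.* Every $f$ in the RKHS is entire, with $|f(\zeta)|\le\|f\|_ke^{2\gamma(\operatorname{Im}\zeta)^2}$. Using the Bernstein ellipse with parameter $\sqrt M$, its Chebyshev coefficients satisfy, for any $M>1$,
$$|f_j|\le2\|f\|_k\,e^{\gamma M/2}M^{-j/2}. \tag{4}$$
In case (i) this gives $|S_c(z;f)|\le e^{O(M)}M^{-M/2}\|f\|_k$, and (2) applies.

In case (ii), $\mathrm{HSIC}(z)\le M^{-M}$ for large $N$. The functions $\sqrt{(2\gamma)^j/j!}\,x^je^{-\gamma x^2}$ form an orthonormal basis of the RKHS. Truncate $x^j=e^{-\gamma x^2}\sum_l\gamma^lx^{j+2l}/l!$ to the terms with $j+2l\le M$. The truncation has norm at most $(M/2\gamma)^{j/2}e^{M/2}$. The remainder is at most $e^{\gamma M}M^{-(M-j)/2}$ on $I$. Now use (2). ∎

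**Lemma 2.** Let $W=W_N(X,Y)$ take at most $N^{1/4}$ values, and let $\varepsilon>0$. W.h.p., all labelings $z$ and partitions $\pi$ satisfy
$$(|\pi|-1)\,\hat h(z)\le\hat H(\pi(z)\mid W)+\varepsilon,$$
where $\hat H$ is the empirical conditional entropy.

*Proof.* Fix $\pi$ with $r$ classes, and fix $h>0$. We show that w.h.p. no $z$ has both $\hat h(z)\ge h$ and $\hat H(\pi(z)\mid W)\le(r-1)h-\varepsilon/2$. A finite grid of values of $h$ then gives the lemma.

Cut $I$ into $K_1M$ equal intervals, with $K_1$ a large constant. W.h.p. every set of $N\min_ca_c$ sample points meets $2M$ of them. So every class contains $M$ points at mutual distances at least $1/(K_1M)$. Their Vandermonde product is at least $e^{-O(M^2)}$.

Condition on $W_1,\dots,W_N$. W.h.p. none of these values has probability below $N^{-2}$, so the $x_n$ are conditionally independent with densities at most $KN^2$. By the method of types, at most $e^{N((r-1)h-\varepsilon/2+o(1))}$ sequences $\pi(z)$ are in question. Fix one. Choose $M$ indices in each of its first $r-1$ classes, in one of $e^{o(N)}$ ways, and condition on all other points.

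Compare each of these classes with the last class using lemma 1(ii). The first $M$ power sums of its chosen points must lie in a prescribed box, of volume $e^{-hN+o(N)}$ by (3). The power-sum map is at most $M!$-to-one, and its Jacobian is $M!$ times the Vandermonde product. Hence the probability that the chosen points are separated and hit all $r-1$ boxes is at most $e^{-(r-1)hN+o(N)}$. A union bound completes the proof. ∎

**Lemma 3.** For every soft label $Z$ there are labelings that follow $Z$ and satisfy $\hat h(z)\ge\mathcal H(Z)-o_P(1)$.

*Sketch of proof.* We reserve $o(N)$ pairs of nearby points whose labels may be swapped, and count labelings with matching moments by a Fourier integral. A feedback rule balances the other points well enough for the low frequencies to contribute positively. A second-moment bound controls the high frequencies, and the partitions $\pi$ arise there. The complete proof is in the supplementary.

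**Theorem 1.** Let $X$ be hard-edged and let $Z$ be a soft label.

(i) All labelings that follow $Z$ satisfy $\hat h(z)\le\mathcal H(Z)+o_P(1)$, and some satisfy $\hat h(z)\to\mathcal H(Z)$ in probability.

(ii) $\max_z\hat h(z)\to\mathcal H_a:=\min_\pi H(\pi(Z))/(|\pi|-1)$ in probability. In particular, for two classes of equal size,
$$\min_z\mathrm{HSIC}(z)=\exp\Big(-(1+o_P(1))\sqrt{2\log 2\cdot N\log N}\Big).$$

*Proof.* If $Z$ depends on $X$, then $S_c(z;f)/N$ has a nonzero limit for some $c$ and some $f$ in the RKHS, so $\hat h(z)\to0$. Otherwise apply lemma 2 with a fixed partition $W$ of the plane into continuity sets. Then $\hat H(\pi(z)\mid W)\to H(\pi(Z)\mid W)$, which decreases to $H(\pi(Z)\mid X,Y)$ as $W$ is refined. Lemma 3 gives attainment. For (ii), take $W$ constant in lemma 2 and $Z$ independent of $(X,Y)$ in lemma 3. ∎

Thus, among labels that are independent of the cause, the best attainable HSIC measures how uncertain the clustering is.

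## 3 ANM-MM Estimation by GPPOM

### 3.1 Limit of the objective

Let $D(Z)=E\operatorname{Var}(Y\mid X,Z)$ and $\ell(D)=\min_{\beta\in[\beta_0,\beta_1]}\frac12\big(\beta D+\log(2\pi/\beta)\big)$.

**Theorem 2.** Let $X$ be hard-edged. For every continuous nondecreasing $\Psi$, in probability,
$$\min_z\Big[-\frac{\mathcal L(z)}N-\Psi(\hat h(z))\Big]\ \longrightarrow\ \inf_Z\big[\ell(D(Z))-\Psi(\mathcal H(Z))\big]. \tag{5}$$

*Proof.* For given $\beta$ and $\mathbf K=\mathbf K_X\circ\mathbf K_\theta$, twice the negative log-likelihood is
$$N\log\frac{2\pi}\beta+\log\det(\mathbf I+\beta\mathbf K)+\min_F\Big[\beta\sum_n(y_n-F_{z_n}(x_n))^2+\|F\|^2\Big],$$
where $\|F\|^2\asymp\sum_c\|F_c\|_k^2$. Truncating the orthonormal basis at degree $\log N$ writes $\mathbf K$ as a matrix of rank $O(\log N)$ plus a positive semidefinite matrix of trace $o(1)$. So the determinant term is $O(\log^2N)$, uniformly in $z$.

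*Upper bound.* Given $Z$, choose $F$ with $E(Y-F_Z(X))^2$ close to $D(Z)$. This is possible because the RKHS is dense in $C(I)$. Along the labelings of lemma 3 the empirical squared error converges to this expectation, since $EY^2<\infty$.

*Lower bound.* All estimates below hold w.h.p., uniformly in $z$. The minimizing $F$ has $\|F\|^2\le KN$. By (4), each $F_c$ is within $o(1)$ of a polynomial of degree at most $\log N$.

Fix $A,\varepsilon>0$, and let $y^A$ be $y$ clipped to $[-A,A]$. Cut $I$ into $\lceil N^{1/8}\rceil$ equal intervals $J$. Cut $\mathbb R$ into finitely many intervals $J'$ on which $y^A$ varies by at most $\varepsilon$. Let $W$ record the rectangle $J\times J'$. Its empirical and true laws differ by $o(1)$ in total variation.

Define $Z'$ by drawing, in each rectangle, from the label frequencies of $z$ there (arbitrarily if it is empty). Then $H(\pi(Z')\mid X,Y)=\hat H(\pi(z)\mid W)+o(1)$. The clipped polynomials have total variation $O(\log N)$, so their average oscillation over the intervals $J$ is $o(1)$. Therefore
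$$\|Y-F^A_{Z'}(X)\|_{L^2}\le\Big(\frac1N\sum_n(y_n-F_{z_n}(x_n))^2\Big)^{1/2}+\|Y-Y^A\|_{L^2}+2\varepsilon+o(1). \tag{6}$$

Changing $Z'$ on an event of probability $o(1)$ gives a soft label $Z$. If $\hat h(z)\ge\varepsilon$, we can also make $Z$ independent of $X$. Indeed, lemma 1(ii) gives $|S_c(z;P)|\le\|P\|_\infty$ for polynomials of degree at most $N^{1/3}$. Jackson's theorem, applied to a trapezoid with ramps of width $N^{-1/6}$, then gives $|S_c(z;\mathbf 1_J)|\le KN^{5/6}$. So $\sum_J|S_c(z;\mathbf 1_J)|=o(N)$. Moreover, the averages of $P(Y\in J'\mid X)$ over the intervals $J$ converge to it in $L^1$. Hence $E|P(Z'=c\mid X)-a_c|=o(1)$, and a maximal coupling given $X$ produces $Z$.

The change affects the entropies and (6) by $o(1)$. Using lemma 2, we have $\hat h(z)\le\mathcal H(Z)+\varepsilon+o(1)$ whether or not $\hat h(z)\ge\varepsilon$. Also, (6) bounds $\sqrt{D(Z)}$. Let $A\to\infty$ and $\varepsilon\to0$. ∎

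### 3.2 Mechanism clustering

Write $\lambda=\kappa_N\sqrt{N/(2\log N)}$ and suppose $\kappa_N\to\kappa\in[0,\infty]$. Then $\mathcal J/N=-\mathcal L/N-\kappa_N\sqrt{\hat h}$. Let
$$\ell_*=\inf_Z\ell(D(Z)),\qquad \kappa_*=\inf_{\mathcal H(Z)>0}\frac{\ell(D(Z))-\ell_*}{\sqrt{\mathcal H(Z)}}\ \le\ \frac{\beta_1\operatorname{Var}Y}{2\sqrt{\mathcal H_a}}.$$

**Corollary 1.** Let $\hat z$ minimize (1).

(i) If $\kappa=0$ or $\kappa<\kappa_*$, then $-\mathcal L(\hat z)/N\to\ell_*$, as if there were no penalty. This covers every fixed $\lambda$.

(ii) If $\kappa>\kappa_*$, then $\hat h(\hat z)$ exceeds a positive constant w.h.p.

(iii) If $\kappa=\infty$ and $C=2$, then $\hat z$ follows a label that is independent of $(X,Y)$.

*Proof.* W.h.p., both $\hat h$ and $\mathcal L/N$ are bounded uniformly in $z$. This settles $\kappa=0$. For $\Psi(h)=\kappa\sqrt h$, the limit (5) equals $\ell_*$ when $\kappa\le\kappa_*$ and is smaller otherwise. If $\kappa<\kappa_*$, evaluating the objectives for $\kappa$ and $\kappa_*$ at $\hat z$ gives $\hat h(\hat z)\to0$, which proves (i).

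For finite $\kappa$, (ii) follows from $-\mathcal L/N\ge\ell_*-o_P(1)$. If $\kappa=\infty$, then $\hat h(\hat z)\to\mathcal H_a>0$. For $C=2$, lemma 2 then forces the empirical mutual information between $\hat z$ and any fixed finite $W$ to vanish, which proves (iii). ∎

Maximizing a likelihood over labels is known to be biased [4]. An entropy term is what separates it from the mixture likelihood [9]. Theorem 2 shows that HSIC can supply exactly this term, through the objective
$$-\mathcal L(z)-\frac{(\log\mathrm{HSIC}(z))^2}{2\log N}, \tag{7}$$
which corresponds to $\Psi(h)=h$ and has no weight to tune.

**Corollary 2.** Let the data follow an ANM-MM with two mechanisms, proportions $(a_c)$, a hard-edged cause and independent $\mathcal N(0,\beta^{-1})$ noise, where $\beta\in[\beta_0,\beta_1]$. For (7), the infimum in (5) is attained by the true mechanism label.

*Proof.* Let $\mathsf h$ denote differential entropy. Every soft label satisfies
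$$\ell(D(Z))-\mathcal H(Z)\ge\mathsf h(Y|X,Z)-H(Z|X,Y)=\mathsf h(Y|X)-H(Z|X)\ge\mathsf h(Y|X)-H(Z).$$
The last expression is the same for all soft labels, and the true label gives equality throughout. ∎

### 3.3 Causal inference

The decision rule of [12] minimizes (1) in both directions and returns the direction with the smaller HSIC. Say that $Y$ has an *isolated maximum* if w.h.p. its two largest observations differ by at least $N^{-1/5}$. This holds when $Y$ is a bounded variable plus independent Gaussian noise, because its hazard rate is then $O(1+|y|)$.

**Theorem 3.** Let $X$ be hard-edged, let $Y$ have an isolated maximum, and let $\kappa>\kappa_*$. Then w.h.p. the rule returns $X\to Y$, whatever the joint distribution.

*Proof.* In the direction $X\to Y$, corollary 1(ii) gives $-\log\mathrm{HSIC}\ge K^{-1}\sqrt{N\log N}$.

In the other direction, let $\delta$ be the gap below the largest observation $y_{\max}$. Take $f=k(\cdot,y_{\max}+s)$ with $s=\log N/(\gamma\delta)$. It has norm one, and $f(y_n)\le N^{-2}f(y_{\max})$ at every other observation. If $y_{\max}$ has label $c$, then $S_c(z;f)\ge(1-a_c-1/N)e^{-\gamma s^2}$. By (2), every labeling has $-\log\mathrm{HSIC}=O(N^{2/5}\log^2N)$. ∎

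## 4 Examples

**Uniform cause and Gaussian noise.** All synthetic experiments in [12] use $X\sim U(0,1)$, bounded mechanisms and Gaussian noise. Theorem 3 applies, so the exact rule with $\kappa$ large finds the correct direction. It returns the same direction for *independent* variables with these marginals. Success on such data therefore need not come from a causal asymmetry. A related effect of marginal variances on simulated benchmarks was observed in [20].

**An identifiable model that is reversed.** Let $X\sim\mathcal N(0,1)$ and
$$Y=\theta\max(-1,\min(X,1))+\epsilon,$$
with $\theta$ uniform on $\{1,2\}$ and $\epsilon\sim U(-1,1)$. The effect is hard-edged on $[-3,3]$, and the cause has an isolated maximum. By theorem 3 with the roles exchanged, the rule returns $Y\to X$ w.h.p. once $\kappa$ is large.

Yet there is no backward ANM-MM. For $y\in(2,3)$, the conditional density of $X$ is $p_y=c_y\varphi\,\mathbf 1_{((y-1)/2,\infty)}$, where $\varphi$ is the normal density and $c_y$ is strictly increasing. Suppose $p_y=\nu*\mu_y$ for one noise law $\nu$ and finitely supported $\mu_y$. Then $p_y*\mu_{y'}=p_{y'}*\mu_y$. So $c_y\varphi*\mu_{y'}=c_{y'}\varphi*\mu_y$ far to the right, and hence everywhere by analyticity. Integrating gives $c_y=c_{y'}$, a contradiction.

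## 5 Conclusion

We determined, with the sharp constant in the exponent, how small HSIC can be made by assigning mechanism labels. The optimum is governed by the conditional entropy of the labels and by the edges of the input distribution. The first dependence makes the log-HSIC penalty an entropy regularizer, and the second can decide the inferred direction on its own. The sharp law for densities that vanish at an endpoint remains open, as does the value reachable by efficient algorithms.

# Supplementary: Proof of Lemma 3

If $\mathcal H(Z)=0$, draw labels from the conditional law of $Z$ and correct $o(N)$ of them to obtain the exact proportions. From now on $Z$ is independent of $X$, $0<h<\mathcal H(Z)$, and $M$ is as in (3).

Counting by Fourier inversion follows [14, 15, 10]. The feedback rule in section D is in the spirit of second-order sigma-delta quantization [6].

## A Preliminaries

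Cut $I$ into $m=\lceil N(\log N)^{-1/4}\rceil$ *cells* of length $w=2/m$, and put $\Lambda=m/M^2\asymp(\log N)^{3/4}$. Also cut $I$ into *zones* $A_j=\cos[(j-1)\pi/M,\,j\pi/M]$ for $1\le j\le M$, and put $j^*=\min(j,M+1-j)$. Zone $j$ meets $O(\Lambda j^*)$ cells. In the angle $\phi=\arccos x$, every cell has length $O(\sqrt w)=o(1/M)$.

We use the following classical inequalities for polynomials $Q$ of degree at most $M$, with norms taken on $I$ [2, 21]:
$$\|Q'\|_2\le KM^2\|Q\|_2,\qquad \int_I(1-x^2)Q'^2\le KM^2\|Q\|_2^2,\qquad \max_{A_j}Q^2\le\frac{KM^2}{j^*}\|Q\|_2^2. \tag{8}$$
We also use the Remez inequality $\|Q\|_\infty\le(8/|E|)^M\sup_E|Q|$ for $E\subset I$.

A constant $\omega\ge1$ will be chosen in section E. Constants in sections B and C may depend on it.

## B Large values of a polynomial

Call a cell *large* if $|Q|>1$ somewhere on it. Call a large cell *regular* if $|Q|\ge1/2$ on it and $1/Q$ has total variation at most $1$ on it.

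**Lemma 4.** Let $Q$ be real, of degree at most $M$, with $\|Q\|_\infty\le e^{\omega M}$. Put $\Pi=M\int_0^\pi\log^+|Q(\cos\phi)|\,d\phi$. For large $N$:

(a) $\sum_j\log^+(\frac23\max_{A_j}|Q|)\le K\Pi$;

(b) at least $\Lambda\Pi/K$ cells are large;

(c) at most $K\Pi$ large cells are irregular.

*Proof.* Let $q(\zeta)=Q(\cos\zeta)$, and let $G_s$ be the Poisson integral of $\log^+|q|$ at height $s$. We claim that
$$\log|q(\phi+iy)|\le Ms+G_s(\phi)\qquad(|y|\le s). \tag{9}$$
Indeed, $|q|$ is a constant times a product of at most $2M$ factors $|\sin\frac{\zeta-\zeta_l}2|$, and $|\sin(u+iv)|^2=\sin^2u+\sinh^2v$. Reflect all zeros into the closed lower half-plane and raise $y$ to $s$. This can only increase each factor, and the reflection preserves the modulus on the real line. After reflection, the logarithm of a factor at height $s$ equals $s/2$ plus the Poisson integral of its boundary values. This proves (9).

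Put $\phi_j=j\pi/M$ and $\Pi_j=G_{1/M}(\phi_j)$. Harnack's inequality gives $\sum_j\Pi_j\le K\Pi$. Combined with (9) at $s=1/(10M)$ and at $s=20/M$, it also gives
$$\log\max_{A_j}|Q|\le\tfrac1{10}+K\Pi_j,\qquad \log|q(\zeta)|\le20+K\Pi_j\quad(|\zeta-\phi_j|\le20/M).$$
The first bound proves (a).

For (c), consider the large cells that meet $A_j$. If $\Pi_j\le1$, Cauchy's estimate shows that $Q$ has variation $o(1)$ on each of them, so all are regular. If $\Pi_j>1$, let $n(v)$ count the solutions of $q=v$ within $5/M$ of $\phi_j$. By Jensen's formula,
$$n(v)\log4\le\log\frac{e^{K\Pi_j}+|v|}{|q(\phi_j)-v|}.$$
Each irregular cell contributes at least $1$ to $\int_{|Q|\ge1/2}|Q'|/Q^2$. So their number is at most $\int_{|v|\ge1/2}n(v)v^{-2}dv\le K\Pi_j$. Summing over $j$ proves (c).

For (b), let $F=\{x\in I:|Q|\le1\}$ have measure $2-u$. There are at least $u/w=u\Lambda M^2/2$ large cells, so it suffices to show $\Pi\le\pi\omega M^2u$. This is immediate if $u>1$.

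Let $u\le1$. The Bernstein-Walsh inequality [19] gives
$$\log^+|Q(x)|\le M\Big(\int\log|x-t|\,d\mu_F(t)-\log\operatorname{cap}F\Big),$$
where $\mu_F$ is the equilibrium measure of $F$. Also $\operatorname{cap}F\ge|F|/4$ [19]. Integrate against the arcsine law, under which $\log|x-t|$ has mean $-\log2$ for every $t\in I$. This yields $\Pi\le\pi M^2\log\frac2{2-u}\le\pi M^2u$. ∎

## C Low frequencies

Let $\mathcal P=\operatorname{span}(T_1,\dots,T_M)$, with Lebesgue measure $dP$ on the coefficients. For each cell $i$, take a Bernoulli$(1/2)$ variable $\xi_i$ and two uniform points $U_i,U_i'$ of the cell, all independent. Define
$$\Delta_i(P)=\tfrac12\xi_i\big(P(U_i)-P(U_i')\big),\qquad \Phi(P)=\prod_i\cos\Delta_i(P),$$
$$B_0=\{P:\|wP'\|_\infty\le2\},\qquad B=\{P:\|P'\|_\infty\le e^{\omega M}\}.$$
Call a linear functional $S$ on $\mathcal P$ *small* if $|S(P)|\le\|P'\|_2/(20\sqrt m)$ for all $P$.

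**Lemma 5.** Let $g:\mathcal P\to[0,1]$ be even, with $g=1-o(1)$ uniformly on $B_0$. W.h.p., simultaneously for all small $S$,
$$\int_Bg(P)\Phi(P)e^{iS(P)}dP\ge e^{-O(M\log N)}.$$

*Proof.* Write $Q=wP'$, so that $|\Delta_i|\le\frac12\max_{\text{cell }i}|Q|$. In particular $\Phi>0$ on $B_0$.

*Step 1: coordinates.* We have
$$\sum_iE\Delta_i(P)^2=\tfrac14\sum_i\operatorname{Var}P(U_i)=(1+o(1))\frac{\|Q\|_2^2}{48w}=(1+o(1))\frac{\|P'\|_2^2}{24m}.$$
This would be exact if $Q$ were constant on cells. Replacing $Q$ by its cell averages changes the square roots by $O(\sqrt w\|Q'\|_2)$, which is a relative error $O(1/\Lambda)$ by (8).

Choose coordinates $t\in\mathbb R^M$ in which this quadratic form is $|t|^2$. Then $\Delta_i=\langle v_i,t\rangle$ with $\sum_iEv_iv_i^T=\mathbf I$. By (8) there are deterministic bounds $|v_i|^2\le\tau_i$, with $\tau_i\le K/(\Lambda j^*)$ whenever cell $i$ meets zone $j$. Hence
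$$\sum_{i\text{ meeting }A_j}\tau_i\le K,\qquad \sum_i\tau_i^2\le\frac{K\log M}\Lambda=o(\Lambda),\qquad \sum_i\tau_i^3\le\frac K{\Lambda^2}. \tag{10}$$

*Step 2: the mass of $B_0$.* Let $t$ be standard Gaussian. Then $Q(x)$ has variance at most $K/(\Lambda j^*)$ on $A_j$. By Bernstein's inequality, $\|Q\|_\infty$ is at most twice the maximum of $|Q|$ on an angular grid of mesh $1/M$. A union bound shows that $B_0$ has Gaussian measure $1-o(1)$.

On $B_0$, use $\log\cos u\ge-u^2/2-u^4$. Averaging over both $t$ and the $v_i$,
$$E\sum_i\Delta_i^4\le3\sum_i\tau_i^2,\qquad E\Big(\sum_i\Delta_i^2-|t|^2\Big)^2\le3\sum_i\tau_i^2.$$
Jensen's inequality for the Gaussian measure conditioned on $B_0$, followed by Markov's inequality, gives w.h.p.
$$\int_{B_0}\Phi\,dt\ge(2\pi)^{M/2}e^{-o(\Lambda)}. \tag{11}$$

*Step 3: the rest of $B$.* Let $\chi(u)=1-|\cos u|$, so that $E|\Phi|\le\exp(-\sum_iE\chi(\Delta_i))$. On a regular cell, the density of $P(U_i)$ is $1/|Q|$ at the corresponding point, and has total variation at most $5$ on $\mathbb R$. Its reduction modulo $2\pi$ is therefore bounded by $6$. Hence
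$$E\chi(\Delta_i)\ge\tfrac18\big(1-|Ee^{iP(U_i)}|^2\big)\ge2\alpha$$
for an absolute constant $\alpha\in(0,1-\cos1)$.

Let $\chi_1(u)=\min(1-\cos u,\alpha)$ for $|u|\le1$, and $\chi_1(u)=\alpha$ otherwise. The difference $E\chi(\Delta_i)-E\chi_1(\Delta_i)$ is at least $\alpha$ on regular cells, at least $-\alpha$ on irregular large cells, and nonnegative on the others. By lemma 4(b,c), its sum is at least $\Lambda\Pi/K$.

Lemma 4(a) gives $\Pi\ge1/K$ outside $B_0$. With (10), it also gives $\sum_iE[|v_i|^2\log^+|\Delta_i|]\le K\Pi$. Let $\mu$ be the sum of the laws of the $v_i$. On $B\setminus B_0$ we obtain
$$E|\Phi|\le e^{-\Lambda/K}\exp\Big(-\int\big[\chi_1(\langle v,t\rangle)+2|v|^2\log^+|\langle v,t\rangle|\big]d\mu(v)\Big). \tag{12}$$

The geometric Brascamp-Lieb inequality [1] states the following. If unit vectors $e_l$ and weights $c_l>0$ satisfy $\sum_lc_le_le_l^T=\mathbf I$, then $\int\prod_lF_l(\langle e_l,t\rangle)^{c_l}dt\le\prod_l(\int F_l)^{c_l}$ for nonnegative $F_l$. Apply it with directions $v/|v|$, weights $|v|^2d\mu$, and
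$$F_v(s)=e^{-\chi_1(|v|s)/|v|^2}\max(1,|v||s|)^{-2}.$$
By Laplace's method, $\int F_v\le\sqrt{2\pi}(1+K|v|^2)$. So the second factor in (12) has integral at most $(2\pi)^{M/2}\exp(K\int|v|^4d\mu)$. This bound passes from finitely supported measures to $\mu$ by weak approximation with the same second moments and Fatou's lemma.

By (10), (11) and Markov's inequality, w.h.p.
$$\int_{B\setminus B_0}|\Phi|=o(1)\int_{B_0}\Phi. \tag{13}$$

*Step 4: the phase.* Put $\Sigma_i=Ev_iv_i^T$ and $D_i=v_iv_i^T-\Sigma_i$, so that $ED_i^2\preceq\tau_i\Sigma_i$. From $2\tau_i\tau_l\le\tau_i^2+\tau_l^2$ and $\sum_l\Sigma_l=\mathbf I$ we get $\operatorname{tr}(\sum_i\tau_i\Sigma_i)^2\le\sum_i\tau_i^3$. Thus
$$E\operatorname{tr}\Big(\sum_iD_i\Big)^4\le3\operatorname{tr}\Big(\sum_iED_i^2\Big)^2+\sum_iE\operatorname{tr}D_i^4\le K\sum_i\tau_i^3\to0.$$
So w.h.p. the Hessian of $-\log\Phi$ on the convex set $B_0$ is at least $\sum_iv_iv_i^T\succeq\mathbf I/2$.

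The Brascamp-Lieb variance inequality [3] now bounds the covariance of the symmetric density proportional to $\Phi\mathbf 1_{B_0}$ by $2\mathbf I$. A small $S$ has norm at most $1/2$ in the coordinates $t$. Since $\cos u\ge1-u^2/2$, we get $\int_{B_0}\Phi\cos S\ge\frac34\int_{B_0}\Phi$.

The integral in the lemma is real by symmetry, and by (13) it is at least $\frac12\int_{B_0}\Phi\,dP$. Finally, $B_0$ contains the coefficient cube $[-N^{-3},N^{-3}]^M$, on which $\Phi\ge1/2$. ∎

## D Coarse balance

Call the first $n_0$ observations the *pool*, where $n_0=O(m)$ is a sufficiently large multiple of $b_0m$. The density of $X$ is bounded below. So, by thinning a Poisson number of pool points, we obtain w.h.p. $C-1$ independent homogeneous Poisson processes on $I$. Choose their intensity so that a cell receives at least $b_0$ points with probability $1/2$.

From each such cell of process $c$, keep $b_0$ random points as a *group*. Label the group in the exact proportions, giving the labels $c$ and $C$ to its first two points. These two points form a *switch*. Sort the remaining pool points, cut them into consecutive groups of size $b_0$, and label each in the exact proportions.

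Call a labeling *standard* if it has these labels on the pool. Let $z^\sigma$ result from swapping each switch according to an independent uniform sign. For $c<C$,
$$S_c(z^\sigma;P)=S_c^\circ(z;P)+\sum_i\sigma_{ci}\Delta_{ci}(P), \tag{14}$$
where $S_c^\circ$ is the mean over $\sigma$ and the $\Delta_{ci}$ are as in section C.

**Lemma 6.** Let $(x_n,y_n,Z_n)$ be i.i.d. copies of $(X,Y,Z)$, and let $\eta>0$. W.h.p. there is a standard labeling $z$ that differs from $(Z_n)$ in at most $\eta N$ places and for which $2S_c^\circ(z;\cdot)$ is small for every $c<C$.

*Proof.* Sort the points outside the pool and cut them into blocks of size $b$, a large multiple of $b_0$ with $b\min_ca_c\ge C$. The last block may be shorter. Since $Z$ is independent of $X$, w.h.p. $O(N/\sqrt b)$ changes give every block the exact proportions.

Fix $c<C$, and put $u(x)=S_c^\circ(z;\mathbf 1_{[-1,x]})$ and $\bar u(x)=\int_{-1}^xu$. At present $|u|\le b_1:=(C+1)b$, because $x$ lies within the span of at most $C+1$ groups or blocks. Since $u(1)=0$, two integrations by parts give
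$$S_c^\circ(z;P)=-\bar u(1)P'(1)+\int_I\bar uP''. \tag{15}$$
We now make $\bar u$ small.

W.h.p. the spacings of the sorted points are within a constant factor $K_0$ of $E_n/N$, where the $E_n$ are i.i.d. standard exponentials. Fix an even $R>4K_0^2b_1$ and form runs of $2R$ blocks. Their last points cut $I$ into intervals $J_1,\dots,J_L$, of which the last holds the incomplete run.

In a complete run we may change one label from $C$ to $c$ in each of the first $R$ blocks, and one from $c$ to $C$ in each of the last $R$ blocks. This preserves the counts. It adds to $u$ a function supported in $J_l$, with values in $[0,R]$, that is at least $R/2$ on the middle $Rb$ spacings. The opposite changes subtract such a function.

Going from left to right, always choose the sign opposite to that of $\bar u$ at the start of the run. Different values of $c$ do not interfere, and at most $CN/b$ labels change. So the total number of changes is at most $\eta N$ when $b$ is large.

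Let $\rho_l=N|\bar u|$ at the right end of $J_l$. For complete runs, $\rho_l\le\max(\rho_{l-1}+d_l,\ \zeta_l)$, where
$$d_l=K_0b_1\sum_{\text{run}}E_n-\frac R{2K_0}\sum_{\text{middle}}E_n,\qquad \zeta_l=K_0(b_1+R)\sum_{\text{run}}E_n.$$
These pairs are i.i.d. with exponential moments, and $Ed_l<0$. With $\zeta_0=0$,
$$\rho_l\le\max_{0\le s\le l}(\zeta_s+d_{s+1}+\dots+d_l).$$
For small $\vartheta>0$, the exponential moment of order $\vartheta$ of the right side is at most $Ee^{\vartheta\zeta_1}\sum_{s\ge0}(Ee^{\vartheta d_1})^s<\infty$. So $N\sup_{J_l}|\bar u|$ and $N|J_l|$ are dominated by variables whose moments are bounded uniformly in $l\le L$.

Let $\varrho(x)=1-x^2+M^{-2}$. By the law of large numbers and $M^{-2}\asymp(\log N)/N$, w.h.p. $\varrho\ge\min(l,L+1-l)/(KN)$ on every $J_l$. Hence $\int\bar u^2/\varrho=O_P(N^{-2}\log N)$, and $\bar u(1)=O_P(1/N)$.

By (8), both $\int\varrho P''^2$ and $P'(1)^2$ are at most $KM^2\|P'\|_2^2$. Cauchy-Schwarz in (15) now gives
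$$|S_c^\circ(z;P)|\le O_P\big(M\sqrt{\log N}/N\big)\|P'\|_2=O_P(N^{-1/2})\|P'\|_2.$$
This suffices, since $m=o(N)$. ∎

## E High frequencies and completion of the proof

Let $\varepsilon=(\mathcal H(Z)-h)/4$. Take any finite partition $W$ of the plane with $H(Z|W)\le H(Z|X,Y)+\varepsilon$, and any sufficiently small $\eta>0$.

**The candidates.** Cut $I$ into grid intervals of length $N^{-3}$. Let the $\sigma$-field $\mathcal G$ record the pool with its groups and, for $n>n_0$, the value $W_n$ and the grid interval of $x_n$. Let $\mathcal F$ be the set of standard labelings $z$ such that:

- the empirical law of $(W_n,z_n)$ is within $2\eta$ of the law of $(W,Z)$ in total variation;
- $S_c^\circ(z;\cdot)$ is small for every $c<C$, wherever the $x_n$ with $n>n_0$ lie in their grid intervals.

The set $\mathcal F$ is $\mathcal G$-measurable. Moving points within grid intervals changes $S_c^\circ(z;P)$ by at most $KMN^{-2}\|P'\|_2$. So w.h.p. $\mathcal F$ contains the labeling of lemma 6.

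Thus w.h.p. the sequence $(Z_n)$ is within Hamming distance $\eta N$ of $\mathcal F$. Also, w.h.p. its conditional probability given the data is at most $e^{-N(H(Z|X,Y)-\eta)}$. Counting Hamming balls gives, w.h.p.,
$$|\mathcal F|\ge e^{N(H(Z|X,Y)-\varepsilon)}. \tag{16}$$

**The count.** Let $R_j=N^3M^{(M-j)/2}$ and $g(\sum_jp_jT_j)=\exp(-\sum_jp_j^2/2R_j^2)$. Then $g$ is admissible in lemma 5, and $\int g=e^{hN+o(N)}$ by (3). For $\mathbf P=(P_c)_{c<C}$, (14) gives
$$V(z):=\int\prod_{c<C}g(P_c)\Phi_c(P_c)e^{iS_c^\circ(z;P_c)}d\mathbf P=\Big(\int g\Big)^{C-1}E_\sigma\exp\Big(-\frac12\sum_{c<C}\sum_{j\le M}R_j^2S_c(z^\sigma;T_j)^2\Big).$$
If $V(z)\ge e^{-N}$, then some $z^\sigma$ has $R_j|S_c(z^\sigma;T_j)|\le K\sqrt N$ for all $c<C$ and $j\le M$. Lemma 1(i) then gives $\hat h(z^\sigma)\ge h-o(1)$.

By lemma 5, the region $B^{C-1}$ contributes at least $|\mathcal F|e^{-o(N)}$ to $\sum_{z\in\mathcal F}V(z)$. Let $V_{\rm high}$ be the contribution of its complement. By Chebyshev's inequality, it is enough to prove that w.h.p.
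$$E\big[|V_{\rm high}|^2\mid\mathcal G\big]\le|\mathcal F|^2e^{-\varepsilon N+o(N)}. \tag{17}$$

**Oscillation.** Let $\varphi_n(P)=E[e^{iP(x_n)}\mid\mathcal G]$. We claim that, for $\omega$ large and some $\delta_N\to0$, the following holds w.h.p. Every $P\in\mathcal P$ with $\|P'\|_\infty>e^{(\omega-1)M}$ has $|\varphi_n(P)|\le\delta_N$ for all but $\eta N/2$ indices $n>n_0$.

By Remez, the set $\{|P'|\le N^4\}$ has measure at most $9e^{1-\omega}$. The grid intervals that meet this set or contain a zero of $P''$ (if $P''\not\equiv0$) form at most $2M$ intervals, of total length at most $10e^{1-\omega}$. The empirical distribution function has uniform error $O_P(N^{-1/2})$, and $M=o(\sqrt N)$. So for $\omega$ large these intervals hold at most $\eta N/4$ points, uniformly in $P$.

On any other grid interval, $P'$ is monotone and exceeds $N^4$ in modulus. Integration by parts shows that $e^{iP}$ has average $O(1/N)$ there. Finally, the grid averages of the density of $X$ on each event $\{W=\text{const}\}$ converge to that density in $L^1$. So for all but $o(N)$ indices, the conditional law of $x_n$ is within $o(1)$ of uniform in total variation. This proves the claim and fixes $\omega$.

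**The second moment.** Put $P_C=0$ and $\tilde P_c=P_c-\sum_{c'}a_{c'}P_{c'}$. Observation $n>n_0$ contributes $\tilde P_{z_n}(x_n)$ to the phase. By conditional independence and $|\Phi_c|\le1$, the left side of (17) is at most
$$\sum_{z,z^*\in\mathcal F}\ \iint_{\mathbf P,\mathbf P^*\notin B^{C-1}}\ \prod_{c<C}g(P_c)g(P_c^*)\prod_{n>n_0}\big|\varphi_n(\tilde P_{z_n}-\tilde P^*_{z_n^*})\big|\,d\mathbf P\,d\mathbf P^*.$$

For a pair $(z,z^*)$, form a bipartite graph on two copies of the labels. Join $c$ to $c^*$ if $(z_n,z_n^*)=(c,c^*)$ for at least $\eta N$ indices $n>n_0$. No vertex is isolated when $\eta$ is small.

Consider first the region where some edge has $\|(\tilde P_c-\tilde P^*_{c^*})'\|_\infty>e^{(\omega-1)M}$. Summed over all pairs, it contributes at most $e^{O(N)}\delta_N^{\eta N/2}$, which decays faster than any exponential.

On the remaining region, polynomials in one component of the graph have derivatives within $2Ce^{(\omega-1)M}\le e^{\omega M}$ of each other. If the graph is connected, then every $P_c=\tilde P_c-\tilde P_C$ lies in $B$, which is excluded. Suppose therefore that there are $r\ge2$ components.

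Choose a vertex on the $z$ side in each component, one of them being $C$. The other $r-1$ chosen polynomials each contribute a factor $\int g$. Given them, every remaining $P_c$, and then every $P_c^*=\tilde P^*_c-\tilde P^*_C$, is confined to a set of volume $e^{O(M^2)}=e^{o(N)}$. So the pair contributes at most $e^{(r-1)hN+o(N)}$.

It remains to count such pairs. Fix $z$ and the graph, and let $\pi$ be the partition induced on the $z^*$ side. Then $\pi(z^*)$ is determined outside at most $C^2\eta N+n_0$ positions. For $\eta$ small, the method of types bounds the number of such $z^*\in\mathcal F$ by $e^{N(H(Z|W,\pi(Z))+\varepsilon)}$. Moreover,
$$H(Z|W,\pi(Z))=H(Z|W)-H(\pi(Z)|W)\le H(Z|X,Y)+\varepsilon-(r-1)\mathcal H(Z).$$
By (16), the number of $z^*$ is at most $|\mathcal F|e^{N(3\varepsilon-(r-1)\mathcal H(Z))}$. Since $(r-1)(\mathcal H(Z)-h)\ge4\varepsilon$ and the number of graphs is bounded, (17) follows.

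We have shown that w.h.p. some labeling has $\hat h\ge h-o(1)$, with the empirical law of $(W_n,z_n)$ within $3\eta$ of the law of $(W,Z)$. Let $h\uparrow\mathcal H(Z)$, let $\eta\downarrow0$ and refine $W$, all sufficiently slowly with $N$. This proves lemma 3. ∎
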